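# SHARP LIPSCHITZ ESTIMATES FOR APPROXIMATE SOLUTIONS OF RADIALLY CONCAVE SET-VALUED EQUILIBRIUM PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study parametric set-valued equilibrium problems in normed spaces with Lipschitz data and convex constraint sets. We replace the usual concavity of the objective map by radial concavity. This condition asks for decay only along segments ending at pivots, which lie in a weakly compact convex set, may depend on the test point, and satisfy a convexity condition. We prove that approximate solutions then exist. If the constraint sets have uniformly bounded diameters, the approximate solution map is globally Lipschitz for tolerances bounded away from zero, and our estimate is attained. A second estimate allows unbounded constraint sets when approximate solutions stay at bounded distance from the pivots. These results contain the Lipschitz theorem of Anh, Danh, Duoc and Grace, and cover problems that are neither concave nor monotone. For scalar variational inequalities with a bounded monotone $\alpha$-Hölder operator on uniformly bounded weakly compact convex sets, we show that the optimal Hölder exponent with respect to the constraint set is $1/(2-\alpha)$. An application to a bicriteria cash balance model is given.

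*2020 Mathematics Subject Classification.* 49K40, 90C31, 49J40, 47H05.

*Key words and phrases.* Equilibrium problem, approximate solution, Hölder/Lipschitz continuity, radial concavity, optimal control problem.

## 1. Introduction.

Equilibrium problems, in the form given to them by Muu and Oettli [19] and Blum and Oettli [9], place optimization problems, variational inequalities and games in one format. Their data are seldom known exactly, and their solutions are seldom computed exactly. It is therefore natural to ask how far the set of $\varepsilon$-solutions moves when the tolerance, the constraint set and the objective map are perturbed.

The known answers are of two kinds. For exact solutions, Hölder estimates are derived from strong monotonicity or strong convexity; see [1] and its references. For approximate solutions, such strong conditions are unnecessary [1–4, 14, 21]. As far as we know, these results instead assume concavity of the objective map in its first variable, or a relaxed form of it. Their common device, familiar from Robinson's error bound [20], is to average an approximate solution with an exact one. The closest result to ours is Theorem 3.11 of Anh, Danh, Duoc and Grace [1]. It gives global Lipschitz continuity of the approximate efficient solution map, for $\varepsilon\ge\varepsilon_0>0$, when the data are Lipschitz, the constraint sets are convex with uniformly bounded diameters, the objective map is cone-concave in its first variable, and exact solutions exist. Concavity forces the approximate efficient solution sets to be convex, which already fails for nonlinear monotone variational inequalities [8, Example 1].

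The literature on algorithms suggests a way forward. Descent methods for smooth scalar problems use the condition $f(x,y)+\langle\nabla_xf(x,y),y-x\rangle\ge0$ [6, 7], which involves only the direction from $x$ to $y$. Similarly, gap functions decay exponentially along best response dynamics in several classes of finite-dimensional games and variational inequalities [13, 16–18]. In particular, for $C^1$ monotone operators on compact convex subsets of $\mathbb R^n$, Lipschitz dependence on the tolerance can be read off from [18, Lemma 2], and we do not claim that case as new.

The objective of this study is a single stability theorem that contains [1, Theorem 3.11] and needs neither concavity, monotonicity nor differentiability. Section 2 introduces radial concavity and gives sufficient conditions for it. Section 3 is the main part. Theorem 3.3 gives two attained estimates for radially concave problems with Lipschitz data, one for bounded and one for possibly unbounded constraint sets. Theorem 3.8 weakens the Lipschitz assumption for scalar monotone variational inequalities on weakly compact sets and finds the optimal exponent. Theorem 3.10 shows that stability on all segments and under all constant shifts of the operator characterizes monotonicity. Section 4 treats an optimal control model, and Section 5 concludes.

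## 2. Preliminaries.

Let $\mathbb X,\mathbb Y$ be real normed spaces with closed unit balls $\mathbb B_{\mathbb X},\mathbb B_{\mathbb Y}$, and let $C\subseteq\mathbb Y$ be a convex cone containing $0$. The Hausdorff distance is denoted by $H$. We fix a set $D\subseteq \mathbb Y$ such that
$$0\in D,\qquad tD\subseteq D\ \text{ for } t>0,\qquad D+C\subseteq D.$$
The choice $D=C$ leads to efficient solutions. If $\operatorname{int}C\ne\emptyset$ and $C\neq\mathbb Y$, the choice $D=D_w:=\mathbb Y\setminus(-\operatorname{int}C)$ leads to weak solutions. In the *scalar case* $\mathbb Y=\mathbb R$, $C=\mathbb R_+$, the two choices agree. In this section, $A\subseteq\mathbb X$ is nonempty and convex, and set-valued maps have nonempty values.

**Definition 2.1.** (see [22] for (a) and (b)) A map $G:A\rightrightarrows\mathbb Y$ is

(a) *lower $(-C)$-convex* if $\theta G(x_1)+(1-\theta)G(x_2)\subseteq G(\theta x_1+(1-\theta)x_2)-C$,

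(b) *upper $C$-convex* if $G(\theta x_1+(1-\theta)x_2)\subseteq\theta G(x_1)+(1-\theta)G(x_2)-C$,

for all $x_1,x_2\in A$ and $\theta\in\,]0,1[$. A map $T$ from $A$ to the bounded linear operators $\mathbb X\to\mathbb Y$ is *$C$-monotone* if $(T(x_1)-T(x_2))(x_1-x_2)\in C$ for all $x_1,x_2\in A$.

**Remark 2.2.** Theorem 3.11 of [1] assumes *lower $(-C)$-quasiconvexity*: for every convex $U\subseteq\mathbb Y$, the relation $0\in\theta G(x_1)+(1-\theta)G(x_2)+U-C$ implies $0\in G(\theta x_1+(1-\theta)x_2)+U-C$. Taking singletons for $U$ shows that this is the same as (a).

We now introduce our main assumption.

**Definition 2.3.** Let $p\in\,]0,1]$. A map $G:A\times A\rightrightarrows\mathbb Y$ is *radially $D$-concave of order $p$* on $A$ if there are a nonempty weakly compact convex set $P\subseteq A$ and a map $\pi:A\to P$ with the following properties.

(R1) For all $x,y\in A$, $\theta\in\,]0,1[$ and $r>0$,
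$$G(x,y)\cap(r\mathbb B_{\mathbb Y}+D)\ne\emptyset\ \Longrightarrow\ G(\theta x+(1-\theta)\pi(y),y)\cap(\theta^pr\mathbb B_{\mathbb Y}+D)\neq\emptyset .$$

(R2) For every $x\in A$, the following set is convex:
$$E(x):=\{(\pi(y),r): y\in A,\ r>0,\ G(x,y)\cap(r\mathbb B_{\mathbb Y}+D)=\emptyset\}.$$

We call $\pi$ the *pivot* and $P$ the *pivot set*. No continuity of $\pi$ is required.

A convenient sufficient condition for (R1) is
$$\theta^pG(x,y)\subseteq G(\theta x+(1-\theta)\pi(y),y)-C\quad\text{for all }x,y\in A,\ \theta\in\,]0,1[. \tag{1}$$
Indeed, if $v\in G(x,y)\cap(r\mathbb B_{\mathbb Y}+D)$, then (1) gives $c\in C$ such that $\theta^pv+c$ lies in the second intersection in (R1).

For a differentiable scalar bifunction, (1) with $\pi(y)=y$ and $p=1$ is the condition of [6, 7]. For $G(x,y)=\{\varphi(y)-\varphi(x)\}$ with $\varphi$ differentiable and $\pi$ constantly equal to a minimizer, it is quasar-convexity of $\varphi$ [15].

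**Lemma 2.4.** *Let $G:A\times A\rightrightarrows\mathbb Y$.*

(a) *If (1) holds with a constant pivot $\pi\equiv x_0\in A$, then $G$ is radially $D$-concave of order $p$. This happens with $p=1$ if, for all $y\in A$, $G(\cdot,y)$ is lower $(-C)$-convex and $G(x_0,y)\cap C\ne\emptyset$.*

(b) *Let $A$ be weakly compact. If each $G(x,\cdot)$ is upper $C$-convex and (1) holds with $\pi(y)=y$, then $G$ is radially $D_w$-concave of order $p$. These two conditions hold with $p=1$ for*
$$G(x,y)=T(x)(y-x)+G_0(x,y),$$
*where $T$ is $C$-monotone, $G_0$ is lower $(-C)$-convex in $x$ and upper $C$-convex in $y$, and $G_0(y,y)\cap C\neq\emptyset$ for all $y\in A$.*

(c) *Let $G$ be radially $D$-concave of order $p$, and let $\operatorname{diam}A\le\rho$ with $\rho>0$. If $\omega:A\to\,]0,+\infty[$ and $\log\omega$ is $(q/\rho)$-Lipschitz with $0\le q<p$, then $\omega(x)G(x,y)$ is radially $D$-concave of order $p-q$.*

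*Proof.* Write $x_\theta:=\theta x+(1-\theta)\pi(y)$.

(a) Take $P=\{x_0\}$. The set $E(x)$ is the product of $\{x_0\}$ and a possibly empty interval, so (R2) holds. In the special case we have $0\in G(x_0,y)-C$, and therefore
$$\theta G(x,y)\subseteq\theta G(x,y)+(1-\theta)(G(x_0,y)-C)\subseteq G(x_\theta,y)-C .$$

(b) Take $P=A$. The relation $G(x,y)\cap(r\mathbb B_{\mathbb Y}+D_w)=\emptyset$ means that $G(x,y)+r\mathbb B_{\mathbb Y}\subseteq-\operatorname{int}C$. By upper $C$-convexity, this inclusion is preserved under convex combinations of pairs $(y,r)$, which gives (R2).

In the special case, $G(x,\cdot)$ is upper $C$-convex, and $G_0$ satisfies (1) by the computation in (a) with $y$ in place of $x_0$. Since $x_\theta-x=(1-\theta)(y-x)$, monotonicity gives
$$T(x_\theta)(y-x_\theta)-\theta T(x)(y-x)=\theta\,(T(x_\theta)-T(x))(y-x)\in C .$$
Adding the two relations yields (1) for $G$.

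(c) We have $\omega(x_\theta)/\omega(x)\le e^{q(1-\theta)}\le\theta^{-q}$, which gives (R1) with order $p-q$. The new set $E(x)$ is the image of the old one under the linear map $(z,r)\mapsto(z,\omega(x)r)$. □

We close this section with three classical results.

**Lemma 2.5.** (a) (Ekeland [12]) *Let $\varphi$ be continuous and bounded below on a nonempty complete metric space, and let $\sigma>0$. There is a point $a$ such that $\varphi(a')\ge\varphi(a)-\sigma d(a,a')$ for all $a'$.*

(b) (Troyanski [23]) *A Banach space that is the closed linear span of a weakly compact set has an equivalent norm $|\cdot|$ such that $2|z|^2+2|z_n|^2-|z+z_n|^2\to0$ implies $z_n\to z$.*

(c) (Debrunner–Flor [10]) *If $A$ is weakly compact and $T:A\rightrightarrows\mathbb X^*$ is monotone, there is $x'\in A$ such that $\langle w,a-x'\rangle\ge0$ for all $a\in A$ and $w\in T(a)$.*

## 3. Global Lipschitz and Hölder conditions for set-valued equilibrium problems.

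Let $\Omega\subseteq\mathbb X$ be nonempty and convex, and let $\Lambda,\Theta$ be metric spaces, both metrics being written $d$. Let $K:\Lambda\rightrightarrows\Omega$ have nonempty convex values, and let $F:\Omega\times\Omega\times\Theta\rightrightarrows\mathbb Y$ have nonempty values. We consider the following problem.

**(SEP):** Find $\bar x\in K(\lambda)$ such that $F(\bar x,y,\mu)\cap D\ne\emptyset$ for all $y\in K(\lambda)$.

Its approximate solution set is
$$S(\varepsilon,\lambda,\mu):=\{x\in K(\lambda): F(x,y,\mu)\cap(\varepsilon\mathbb B_{\mathbb Y}+D)\neq\emptyset\ \text{ for all }y\in K(\lambda)\}.$$
For $D=C$, this is the set $\widetilde{\mathrm{Sol}}_{\mathrm E}(\mathrm{SEP})(\varepsilon,\lambda,\mu)$ of [1]. We do not assume that (SEP) is solvable. Put
$$h(x,y,\mu):=\inf\{\|v-v'\|:v\in F(x,y,\mu),\ v'\in D\},\qquad g(x,\lambda,\mu):=\sup_{y\in K(\lambda)}h(x,y,\mu).$$
The set $F(x,y,\mu)$ meets $r\mathbb B_{\mathbb Y}+D$ if $h(x,y,\mu)<r$, and does not meet it if $h(x,y,\mu)>r$. Hence, for $x\in K(\lambda)$,
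$$g(x,\lambda,\mu)<\varepsilon\ \Longrightarrow\ x\in S(\varepsilon,\lambda,\mu)\ \Longrightarrow\ g(x,\lambda,\mu)\le\varepsilon. \tag{2}$$

### 3.1. Radially concave set-valued equilibrium problems.

We first fix $(\lambda,\mu)$ and omit it from the notation. Condition (R1) provides a different descent direction for each test point. The next lemma produces one direction that serves all test points at once. Its last step follows the usual passage from descent directions to error bounds; see [5].

**Lemma 3.1.** *Let $F$ be radially $D$-concave of order $p$ on $K$ with pivot $\pi:K\to P$. Suppose that there is $\ell>0$ such that $h(\cdot,y)$ is $\ell$-Lipschitz on $K$ for every $y\in K$. Then $g$ is finite, and*
$$\inf_{z\in P}g(\theta x+(1-\theta)z)\le\theta^pg(x)\quad\text{for all }x\in K,\ \theta\in\,]0,1[.$$

*Proof.* By (R1),
$$h(\theta x+(1-\theta)\pi(y),y)\le\theta^ph(x,y)\quad\text{for all }x,y\in K,\ \theta\in\,]0,1[. \tag{3}$$
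Letting $\theta\downarrow0$ gives $h(\pi(y),y)=0$. Since $P$ is bounded, $g(x)\le\ell\sup_{z\in P}\|x-z\|<\infty$.

*Step 1: a perturbed gap function.* Let $Z$ be the closed linear span of $P$ in the completion of $\mathbb X$. The set $P$ is weakly compact in $Z$, so Lemma 2.5(b) provides a norm $|\cdot|$ on $Z$. Let $\psi$ be a positive multiple of $|\cdot|^2$ such that $\psi\le1$ on $P$. Fix $\delta>0$ and define
$$g_\delta(u):=\sup_{y\in K}\{h(u,y)-\delta\psi(\pi(y))\},\qquad u\in K .$$
This function is $\ell$-Lipschitz, and $g-\delta\le g_\delta\le g$.

*Step 2: the pivots of maximizing sequences converge.* Let $u\in K$ satisfy $m:=g_\delta(u)>0$, and let $\bar E$ be the closure of $E(u)$ in $Z\times\mathbb R$. By (R2), $\bar E$ is a closed convex subset of $P\times[0,g(u)]$, so it is weakly compact.

Every point of $E(u)$ has the form $(\pi(y),r)$ with $r\le h(u,y)$. Conversely, $(\pi(y),h(u,y))\in\bar E$ whenever $h(u,y)>0$. As $m>0$, the function $J(z,r):=r-\delta\psi(z)$ therefore has supremum $m$ on $\bar E$. Being concave and continuous, $J$ attains this supremum at some $(\bar z,\bar r)\in\bar E$.

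Let $(y_n)$ be any sequence in $K$ with $h(u,y_n)-\delta\psi(\pi(y_n))\to m$. Put $z_n:=\pi(y_n)$ and $r_n:=h(u,y_n)$. For large $n$ we have $r_n>0$, so $(z_n,r_n)\in\bar E$. Evaluating $J$ at the midpoint of $(\bar z,\bar r)$ and $(z_n,r_n)$ gives
$$m\ge\frac{m+J(z_n,r_n)}2+\delta\left[\frac{\psi(\bar z)+\psi(z_n)}2-\psi\Big(\frac{\bar z+z_n}2\Big)\right].$$
The bracket is nonnegative, so it tends to $0$. By the choice of $\psi$, $z_n\to\bar z$. Consequently, there is $\gamma>0$ such that, for all $y\in K$,
$$\|\pi(y)-\bar z\|>p\delta/\ell\ \Longrightarrow\ h(u,y)-\delta\psi(\pi(y))\le m-\gamma. \tag{4}$$

*Step 3: descent.* With $u$, $m$ and $\bar z$ as in Step 2, put $u_t:=(1-t)u+t\bar z$. We claim that
$$g_\delta(u_t)\le(1-t)^pm+pt\delta\quad\text{for all small }t>0. \tag{5}$$
If $\|\pi(y)-\bar z\|\le p\delta/\ell$, the Lipschitz property and (3) give
$$h(u_t,y)\le h((1-t)u+t\pi(y),y)+pt\delta\le(1-t)^ph(u,y)+pt\delta .$$
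Since $\psi\ge0$, it follows that $h(u_t,y)-\delta\psi(\pi(y))\le(1-t)^pm+pt\delta$. For every other $y$, (4) gives
$$h(u_t,y)-\delta\psi(\pi(y))\le m-\gamma+\ell t\|\bar z-u\| .$$
The right-hand side does not depend on $y$, and it is at most $(1-t)^pm$ for small $t$. This proves (5).

*Step 4: conclusion.* Fix $x\in K$ and $\theta\in\,]0,1[$, and let
$$\mathcal M:=\{(u,s): s\in[\theta,1],\ u\in sx+(1-s)P,\ g_\delta(u)\le s^pg(x)+\delta\},$$
with the metric $\|u-u'\|+|s-s'|$. This set contains $(x,1)$. It is a norm closed subset of the image of $[\theta,1]\times P$ under $(s,z)\mapsto(sx+(1-s)z,s)$. That image is weakly compact, hence complete, so $\mathcal M$ is complete.

Let $R:=\operatorname{diam}\operatorname{conv}(\{x\}\cup P)$ and choose $0<\sigma<\theta/(R+1)$. Apply Lemma 2.5(a) to the function $(u,s)\mapsto s$ on $\mathcal M$, and let $(u,s)$ be the resulting point.

Suppose that $s>\theta$. If $g_\delta(u)>0$, take $\bar z$ from Step 2; otherwise take any $\bar z\in P$. Put $u_t:=(1-t)u+t\bar z$ and $s_t:=(1-t)s$. Since $P$ is convex, $u_t\in s_tx+(1-s_t)P$, and $s_t\ge\theta$ for small $t>0$. In the first case, (5) and the inequality $(1-t)^p\le1-pt$ give
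$$g_\delta(u_t)\le(1-t)^p(s^pg(x)+\delta)+pt\delta\le s_t^pg(x)+\delta .$$
In the second case, $g_\delta(u_t)\le\ell tR\le\delta$ for small $t$. In both cases $(u_t,s_t)\in\mathcal M$ for small $t>0$. The choice of $(u,s)$ then yields
$$ts=s-s_t\le\sigma(\|u_t-u\|+ts)\le\sigma t(R+1)<t\theta,$$
a contradiction.

Hence $s=\theta$. Thus $u\in\theta x+(1-\theta)P$ and $g(u)\le\theta^pg(x)+2\delta$. Since $\delta>0$ is arbitrary, the proof is complete. □

**Theorem 3.2.** *Under the assumptions of Lemma 3.1, $S(\varepsilon)\ne\emptyset$ for every $\varepsilon>0$. Moreover, let $x\in K$ satisfy $g(x)\ge\varepsilon>0$.*

(a) *We have*
$$\operatorname{dist}(x,S(\varepsilon))\le\Big[1-\Big(\frac{\varepsilon}{g(x)}\Big)^{1/p}\Big]\sup_{z\in P}\|x-z\| .$$

(b) *If $\varepsilon\ge\varepsilon_0>0$ and $\|x'-z\|\le\rho$ for all $x'\in S(\varepsilon_0)$ and $z\in P$, then*
$$\operatorname{dist}(x,S(\varepsilon))\le\rho\,\varepsilon_0^{-1/p}\big(g(x)^{1/p}-\varepsilon^{1/p}\big).$$

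*Proof.* Let $x\in K$ and $\theta\in\,]0,1[$ satisfy $\theta^pg(x)<\varepsilon$. By Lemma 3.1 and (2), there is $z\in P$ with $x':=\theta x+(1-\theta)z\in S(\varepsilon)$. This proves nonemptiness. Since $\|x-x'\|=(1-\theta)\|x-z\|$, letting $\theta\uparrow(\varepsilon/g(x))^{1/p}$ proves (a).

For (b), repeat the construction with $\varepsilon_0$ in place of $\varepsilon$. For every $z'\in P$,
$$\theta(x-z')=x'-\big((1-\theta)z+\theta z'\big),$$
and the right-hand side has norm at most $\rho$. Letting $\theta\uparrow(\varepsilon_0/g(x))^{1/p}$ gives $\sup_{z'\in P}\|x-z'\|\le\rho(g(x)/\varepsilon_0)^{1/p}$. It remains to insert this bound in (a). □

We now perturb all the data. The following is our main result.

**Theorem 3.3.** *Let $p\in\,]0,1]$ and $\hbar,\ell_1,\ell_2,\ell_3>0$. Assume that*

(i) *$K(\lambda_1)\subseteq K(\lambda_2)+\hbar\,d(\lambda_1,\lambda_2)\mathbb B_{\mathbb X}$ for all $\lambda_1,\lambda_2\in\Lambda$;*

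(ii) *for all $(x_i,y_i,\mu_i)\in K(\Lambda)\times K(\Lambda)\times\Theta$, $i=1,2$,*
$$F(x_1,y_1,\mu_1)\subseteq F(x_2,y_2,\mu_2)+\big(\ell_1\|x_1-x_2\|+\ell_2\|y_1-y_2\|+\ell_3d(\mu_1,\mu_2)\big)\mathbb B_{\mathbb Y}-C;$$

(iii) *for every $(\lambda,\mu)$, the map $F(\cdot,\cdot,\mu)$ is radially $D$-concave of order $p$ on $K(\lambda)$, with pivot set $P(\lambda,\mu)$.*

*Then $S(\varepsilon,\lambda,\mu)\neq\emptyset$ for all $\varepsilon>0$. For $0<\varepsilon_1\le\varepsilon_2$, put*
$$S_i:=S(\varepsilon_i,\lambda_i,\mu_i),\qquad\kappa:=\hbar\,d(\lambda_1,\lambda_2),\qquad\Delta:=(\ell_1+\ell_2)\kappa+\ell_3d(\mu_1,\mu_2).$$

(a) *If $\operatorname{diam}K(\lambda)\le\rho$ for all $\lambda$, then*
$$H(S_1,S_2)\le\kappa+\rho\Big[1-\Big(\frac{\varepsilon_1}{\varepsilon_2+\Delta}\Big)^{1/p}\Big]\le\kappa+\frac\rho p\cdot\frac{\varepsilon_2-\varepsilon_1+\Delta}{\varepsilon_2+\Delta}. \tag{6}$$
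*In particular, $S$ is globally Lipschitz continuous on $[\varepsilon_0,+\infty[\,\times\Lambda\times\Theta$ for every $\varepsilon_0>0$.*

(b) *Let $\varepsilon_0>0$, and suppose only that $\|x-z\|\le\rho$ for all $(\lambda,\mu)$, $x\in S(\varepsilon_0,\lambda,\mu)$ and $z\in P(\lambda,\mu)$. Then, for $\varepsilon_1\ge\varepsilon_0$,*
$$H(S_1,S_2)\le\kappa+\rho\,\varepsilon_0^{-1/p}\big[(\varepsilon_2+\Delta)^{1/p}-\varepsilon_1^{1/p}\big]. \tag{7}$$
*In particular, $S$ is Lipschitz continuous on bounded subsets of $[\varepsilon_0,+\infty[\,\times\Lambda\times\Theta$, and globally so if $p=1$.*

*Proof.* Let $v_1\in F(x_1,y_1,\mu_1)$ and $v'\in D$. By (ii), $v_1=v_2+b-c$, where $v_2\in F(x_2,y_2,\mu_2)$, $c\in C$, and $\|b\|$ is at most the radius appearing in (ii). Since $v'+c\in D$ and $\|v_2-(v'+c)\|\le\|v_1-v'\|+\|b\|$, we obtain
$$h(x_2,y_2,\mu_2)\le h(x_1,y_1,\mu_1)+\ell_1\|x_1-x_2\|+\ell_2\|y_1-y_2\|+\ell_3d(\mu_1,\mu_2). \tag{8}$$
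So Theorem 3.2 applies for every $(\lambda,\mu)$, and the approximate solution sets are nonempty.

Let $\{i,j\}=\{1,2\}$ and $x\in S_i$. By (i), there is $\hat x\in K(\lambda_j)$ with $\|x-\hat x\|\le\kappa$. Likewise, for each $y\in K(\lambda_j)$ there is $\hat y\in K(\lambda_i)$ with $\|y-\hat y\|\le\kappa$. By (8) and (2),
$$h(\hat x,y,\mu_j)\le h(x,\hat y,\mu_i)+\Delta\le\varepsilon_i+\Delta .$$
Hence $g(\hat x,\lambda_j,\mu_j)\le\varepsilon_2+\Delta$.

If $g(\hat x,\lambda_j,\mu_j)<\varepsilon_j$, then $\hat x\in S_j$. Otherwise we apply Theorem 3.2(a), respectively (b), to $\hat x$, and use $\varepsilon_j\ge\varepsilon_1$. In either case, $\operatorname{dist}(\hat x,S_j)$ is at most the second summand of the first bound in (6), respectively of the bound in (7). Adding $\|x-\hat x\|\le\kappa$ proves both estimates. The last inequality in (6) follows from $1-a^{1/p}\le(1-a)/p$ for $a\in[0,1]$. □

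The next example shows that both estimates are attained, for every order $p$, when the constraint set is fixed.

**Example 3.4.** In the scalar case, let $\mathbb X=\mathbb R$, $\varphi(s):=\min\{Ns,s^p\}$ for $s\ge0$, where $N\ge1$, and
$$F(x,y,\mu):=\{\mu(\varphi(y)-\varphi(x))\}.$$
The function $\varphi$ is nonnegative and Lipschitz, and $\varphi(\theta s)\le\theta^p\varphi(s)$. So (1) holds with $\pi\equiv0$.

Take $K\equiv[0,1]$ and $\Theta=[1,2]$, so that $\rho=\ell_3=1$ and $\kappa=0$. Let $\varepsilon_1\le\varepsilon_2=\mu_2\le\mu_1$. For large $N$ we have $S_2=[0,1]$ and $S_1=[0,(\varepsilon_1/\mu_1)^{1/p}]$, while $\varepsilon_2+\Delta=\mu_1$. Thus the first inequality in (6) is an equality.

Now take $K\equiv\mathbb R_+$ and $\Theta=\{1\}$. For large $N$ we have $S(\varepsilon)=[0,\varepsilon^{1/p}]$ for all $\varepsilon\ge\varepsilon_0$. Thus (7) is an equality with $\rho=\varepsilon_0^{1/p}$. In particular, the global conclusion of (b) fails for $p<1$.

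The following problems are not covered by [1, Theorem 3.11].

**Example 3.5.** (a) *Efficient solutions on an unbounded set.* Let $\mathbb X=\mathbb Y=\mathbb R^2$ with the maximum norm, $D=C=\mathbb R^2_+$, $K\equiv\mathbb R^2$, and $F(x,y)=\{\Phi(y)-\Phi(x)\}$, where
$$\Phi(x):=\big(\min\{|x_1|+3|x_2|,\,3|x_1|+|x_2|\},\ 2|x_1|\big).$$
Since $\Phi$ is positively homogeneous with values in $C$, (1) holds with $p=1$ and $\pi\equiv0$. The set $S(\varepsilon)=\{x:\Phi_1(x)\le\varepsilon,\ \Phi_2(x)\le\varepsilon\}$ is bounded, so Theorem 3.3(b) applies. This set is not convex: it contains $(\varepsilon/2,0)$ and $(0,\varepsilon)$, but not their midpoint.

(b) *Neither concave nor monotone.* In the scalar case, let $K\equiv[0,1]$ and $F(x,y)=\{e^{-qx}(y-x)\}$ with $0<q<1$. The bifunction is strictly convex in $x$, and the operator $e^{-qx}$ is strictly decreasing. Nevertheless, Lemma 2.4(b) and (c) show that Theorem 3.3(a) applies with $p=1-q$.

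We next check that the parts of Definition 2.3 are needed, and that strong monotonicity of the bifunction cannot replace them.

**Example 3.6.** All four problems below are scalar and Lipschitz, with $F=\{f\}$.

(a) *The order must be positive.* Take $q=1$ in Example 3.5(b). Then (R2) holds with $\pi(y)=y$, and (R1) holds with $p=0$. Here $g(x)=xe^{-x}$ is increasing on $[0,1]$ and $g'(1)=0$. So $S$ is not Lipschitz near $\varepsilon=1/e$.

(b) *(R2) cannot be dropped.* On $[0,1]$, the function $f(x,y)=-|x-y|$ satisfies (R1) with $\pi(y)=y$ and $p=1$. However, $S(\varepsilon)=\emptyset$ for $\varepsilon<1/2$.

(c) *A closed bounded pivot set is not enough.* Consider the classical game of naming the larger integer: $K$ is the set of probability vectors in $\ell^1$, and $f(x,y)=\sum_{i,j}\operatorname{sign}(i-j)x_iy_j$. Since $f$ is bilinear and $f(y,y)=0$, (R1) and (R2) hold with $\pi(y)=y$ and $p=1$. But $f(x,e_j)\to-1$ for each $x\in K$, so $S(\varepsilon)=\emptyset$ for $\varepsilon<1$.

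(d) *Strong monotonicity is not enough.* On $[0,1]$, let $f(x,y)=x(y-x)+\frac14x^8(y-x)^2$. This function is convex in $y$, and $f(x,y)+f(y,x)\le-\frac12(x-y)^2$. The maximum of $-f(x,\cdot)$ is attained at $y=0$, so $g(x)=x^2-\frac14x^{10}$. Since $g(1)=\frac34$ and $g'(1)=-\frac12$, we have $1\in S(\frac34)$, while a fixed neighborhood of $1$ misses $S(\varepsilon)$ for all $\varepsilon<\frac34$. So $S$ is not even continuous.

**Remark 3.7.** Under the hypotheses of [1, Theorem 3.11], including the standing solvability assumption of that paper, Remark 2.2 and Lemma 2.4(a) give (iii) with $D=C$ and $p=1$. With $\ell_1=\ell_2=\ell_3=\ell$, the bound obtained there is $\kappa+(\rho/\varepsilon_0)(\varepsilon_2-\varepsilon_1+\Delta)$.

- Estimate (6) replaces the denominator $\varepsilon_0$ by $\varepsilon_2+\Delta$, and it is attained.
- Estimate (7) gives the bound of [1] without boundedness of the constraint sets, provided that the approximate solutions stay within distance $\rho$ of an exact solution used as the pivot.
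- The proof in [1] subdivides segments of parameters, whereas $\Lambda$ and $\Theta$ are arbitrary metric spaces here.
- With the pivot of Lemma 2.4(b), Theorem 3.3 also covers weak solutions of nonconcave vector problems, without any solvability assumption.

### 3.2. Monotone set-valued variational inequalities.

In this subsection, we weaken Assumption (ii) of Theorem 3.3 for a special class. We work in the scalar case with
$$F(x,y,\mu)=\{\langle w,y-x\rangle:w\in T(x,\mu)\},$$
where $T:\Omega\times\Theta\rightrightarrows\mathbb X^*$ has nonempty values. If $T$ is only $\alpha$-Hölder, moving a point from one constraint set to another, as in (8), gives the exponent $\alpha$ at best. We do better by solving the problem on a homothetic copy of the new constraint set. Such copies are also used in the contracting-point methods of convex optimization [11].

**Theorem 3.8.** *Let $\alpha\in[0,1]$ and $\rho,\ell,L,M>0$. Assume that*

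(i) *$K$ satisfies Assumption (i) of Theorem 3.3, and its values are weakly compact with diameter at most $\rho$;*

(ii) *each $T(\cdot,\mu)$ is monotone on $K(\Lambda)$, and is upper semicontinuous for the weak$^*$ topology on every segment contained in some $K(\lambda)$;*

(iii) *for all $x,x'\in K(\Lambda)$, $\mu,\mu'\in\Theta$, $w\in T(x,\mu)$ and $w'\in T(x',\mu)$,*
$$\|w\|\le M,\qquad\|w-w'\|\le L\|x-x'\|^\alpha,\qquad T(x,\mu)\subseteq T(x,\mu')+\ell\,d(\mu,\mu')\mathbb B_{\mathbb X^*},$$
*with the convention $0^0=1$.*

*Then the sets $S_i:=S(\varepsilon_i,\lambda_i,\mu_i)$ are nonempty. For $\varepsilon_1,\varepsilon_2\ge\varepsilon_0>0$ and $\kappa:=\hbar\,d(\lambda_1,\lambda_2)$,*
$$H(S_1,S_2)\le2\kappa+\frac\rho{\varepsilon_0}\big(|\varepsilon_1-\varepsilon_2|+\rho\ell\,d(\mu_1,\mu_2)+2M\kappa\big)+\rho\Big(\frac{2L\rho^\alpha\kappa}{\varepsilon_0}\Big)^{\frac1{2-\alpha}}.$$

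For $\alpha=0$, the middle condition in (iii) holds automatically with $L=2M$. So bounded set-valued operators are covered, with exponent $1/2$ in $\lambda$.

*Proof.* Let $\hat x\in K(\lambda_2)$ and $t\in\,]0,1]$. Apply Lemma 2.5(c) to $T(\cdot,\mu_2)$ on $A:=(1-t)\hat x+tK(\lambda_2)$, and write the resulting point as $x'=(1-t)\hat x+tz$ with $z\in K(\lambda_2)$.

Fix $y\in K(\lambda_2)$. For $s\in\,]0,1]$, the point $x'+st(y-z)$ belongs to $A$. Hence every $w\in T(x'+st(y-z),\mu_2)$ satisfies $\langle w,y-z\rangle\ge0$. By upper semicontinuity, $T(x',\mu_2)$ is not contained in the weak$^*$ open set $\{w:\langle w,y-z\rangle<0\}$. So there is $w'\in T(x',\mu_2)$ such that
$$\langle w',x'-y\rangle\le\langle w',x'-z\rangle=(1-t)\langle w',\hat x-z\rangle. \tag{9}$$
For $t=1$, this shows that $x'$ is an exact solution, which proves nonemptiness.

Now let $x\in S_1$, and choose $\hat x$ with $\|x-\hat x\|\le\kappa$. We have $t(\hat x-z)=(\hat x-x)+(x-x')$, and monotonicity gives $\langle w'-w,x-x'\rangle\le0$ for all $w\in T(x,\mu_2)$. So (9) implies
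$$\langle w',x'-y\rangle\le(1-t)\Big[\langle w,\hat x-z\rangle+\frac1t\langle w'-w,\hat x-x\rangle\Big]\quad\text{for all }w\in T(x,\mu_2). \tag{10}$$

Put
$$t_1:=\frac{|\varepsilon_1-\varepsilon_2|+\rho\ell\,d(\mu_1,\mu_2)+2M\kappa}{\varepsilon_0},\qquad t_2:=\max\Big\{\frac\kappa\rho,\Big(\frac{2L\rho^\alpha\kappa}{\varepsilon_0}\Big)^{\frac1{2-\alpha}}\Big\},$$
and take $t:=\min\{1,t_1+t_2\}$. If $t=0$, the two parameter triples coincide and there is nothing to prove. We claim that otherwise $x'\in S_2$. This is clear for $t=1$, so let $t=t_1+t_2<1$.

Choose $\hat z\in K(\lambda_1)$ with $\|\hat z-z\|\le\kappa$, then $w_1\in T(x,\mu_1)$ with $\langle w_1,x-\hat z\rangle\le\varepsilon_1$, and then $w\in T(x,\mu_2)$ with $\|w-w_1\|\le\ell\,d(\mu_1,\mu_2)$. These choices give
$$\langle w,\hat x-z\rangle\le\varepsilon_1+\rho\ell\,d(\mu_1,\mu_2)+2M\kappa\le\varepsilon_2+t_1\varepsilon_0 .$$
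Moreover, $\|x-x'\|\le\kappa+t\rho\le2t\rho$. If $\kappa>0$, then
$$\frac1t\langle w'-w,\hat x-x\rangle\le2L\rho^\alpha\kappa\,t^{\alpha-1}\le\varepsilon_0t_2^{2-\alpha}t_2^{\alpha-1}=\varepsilon_0t_2 .$$
If $\kappa=0$, the left-hand side vanishes. By (10),
$$\langle w',x'-y\rangle\le(1-t)\varepsilon_2+t\varepsilon_0\le\varepsilon_2 .$$
Since $y$ is arbitrary, $x'\in S_2$. Hence $\operatorname{dist}(x,S_2)\le\kappa+\rho(t_1+t_2)$, which is at most the stated bound. Exchanging the indices completes the proof. □

The exponent $1/(2-\alpha)$ cannot be increased, even in the plane.

**Example 3.9.** Let $0<\alpha<1$, $\Omega=[0,1]^2$, $\Lambda=[0,1]$, $K(\lambda)=[0,1]\times\{\lambda\}$, and
$$T(a,b):=\big(1+(1-a+b)^\alpha-(1-a)^\alpha,\ (1-a+b)^\alpha\big).$$
This operator is bounded and $\alpha$-Hölder. It equals $(\partial_a\Phi,-\partial_b\Phi)$, where
$$\Phi(a,b)=a+\frac{(1-a)^{1+\alpha}-(1-a+b)^{1+\alpha}}{1+\alpha}.$$
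The function $\Phi$ is concave in $b$. It is convex in $a$ because $v\mapsto(v+b)^\alpha-v^\alpha$ is nonincreasing. Therefore $T$ is monotone.

We have $S(1,\lambda)=\{(a,\lambda)\in K(\lambda):aT_1(a,\lambda)\le1\}$, and so $(1,0)\in S(1,0)$. Let $\lambda>0$ and $(1-v,\lambda)\in S(1,\lambda)$ with $v\le\frac12$. Then
$$\alpha\lambda(v+\lambda)^{\alpha-1}\le(v+\lambda)^\alpha-v^\alpha\le\frac v{1-v}\le2(v+\lambda).$$
Consequently,
$$H(S(1,0),S(1,\lambda))\ge\min\Big\{\frac12,\ \Big(\frac{\alpha\lambda}2\Big)^{\frac1{2-\alpha}}-\lambda\Big\},$$
which rules out every exponent larger than $1/(2-\alpha)$. These operators also satisfy the hypotheses of Theorem 3.8 with exponent $0$. Letting $\alpha\downarrow0$ shows that $1/2$ is optimal in that case.

We end this subsection with a converse. For $T:\Omega\to\mathbb X^*$, $A\subseteq\Omega$ and $a^*\in\mathbb X^*$, let
$$S_{A,a^*}(\varepsilon):=\{x\in A:\langle T(x)+a^*,x-y\rangle\le\varepsilon\text{ for all }y\in A\}.$$

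**Theorem 3.10.** *Let $T:\Omega\to\mathbb X^*$ be weak$^*$ continuous on segments. The following statements are equivalent.*

(a) *$T$ is monotone.*

(b) *For every nonempty weakly compact convex $A\subseteq\Omega$, every $a^*\in\mathbb X^*$ and all $0<\varepsilon_1\le\varepsilon_2$, the set $S_{A,a^*}(\varepsilon_1)$ is nonempty and*
$$H(S_{A,a^*}(\varepsilon_1),S_{A,a^*}(\varepsilon_2))\le(1-\varepsilon_1/\varepsilon_2)\operatorname{diam}A .$$

(c) *For every segment $A\subseteq\Omega$ and every $a^*\in\mathbb X^*$, the map $S_{A,a^*}$ is lower semicontinuous on $]0,+\infty[$.*

*Proof.* (a)⇒(b). Inequalities (9) and (10) were derived without Assumption (iii) of Theorem 3.8, so they apply to $T+a^*$ on $A$. The case $t=1$ gives nonemptiness. For $\varepsilon_1<\varepsilon_2$, take $\hat x=x\in S_{A,a^*}(\varepsilon_2)$ and $t=1-\varepsilon_1/\varepsilon_2$. Then $x'\in S_{A,a^*}(\varepsilon_1)$ and $\|x-x'\|\le t\operatorname{diam}A$.

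(b)⇒(c) is immediate.

(c)⇒(a). Suppose that $\langle T(b)-T(a),b-a\rangle<0$, and identify $A:=[a,b]$ with $[0,1]$. The continuous function $\chi(s):=\langle T(a+s(b-a)),b-a\rangle$ has minimum $m<\chi(0)$, attained at some $s_0>0$. Choose $s_1\in\,]0,s_0[$ with $\chi(s_1)>m$, then $0<\delta<s_1(\chi(s_1)-m)$, and then $a^*$ with $\langle a^*,b-a\rangle=\delta-m$.

The gap function of $T+a^*$ on $A$ is $g(s)=s(\chi(s)-m+\delta)$, and $g(s_0)\le\delta<g(s_1)$. So the minimum $\varepsilon^*$ of $g$ on $[s_1,1]$ is positive and is attained at some $s^*>s_1$. Thus $s^*\in S_{A,a^*}(\varepsilon^*)$, whereas $S_{A,a^*}(\varepsilon)\subseteq[0,s_1[$ for every $\varepsilon<\varepsilon^*$. This contradicts (c). □

## 4. Applications.

We apply Theorem 3.3 to a nonlinear bicriteria version of the cash balance model in [1, Section 4.2]. On a horizon $[0,\tau]$, the cash balance $\zeta$ and the security balance $\xi$ satisfy
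$$\dot\zeta=r_1\zeta-r_3+u,\qquad\dot\xi=r_2\xi-u,$$
with fixed initial values. Here $r_1,r_2$ are interest rates, $r_3$ is the demand for cash, and the control $u\in\mathbb X:=L^2(0,\tau)$ is the rate of sale of securities.

Fix $b>0$. Let $\Lambda:=[0,b]^2$ with the maximum norm, and let $\Theta$ be the closed ball of radius $b$ about the origin of $L^\infty(0,\tau)^3$, with elements $\mu=(r_1,r_2,r_3)$. The admissible controls are
$$K(\lambda):=\{u\in\mathbb X:-\lambda_2\le u\le\lambda_1\ \text{a.e.}\},\qquad\lambda=(\lambda_1,\lambda_2)\in\Lambda .$$
The firm wants to minimize both a running cost of its cash position and a terminal disutility,
$$J_1(u,\mu):=\int_0^\tau c_1(\zeta(t))\,dt,\qquad J_2(u,\mu):=c_2(\zeta(\tau)+\xi(\tau)),$$
where $c_1,c_2:\mathbb R\to\mathbb R$ are convex with Lipschitz derivatives.

Let $\mathrm{Crit}(\varepsilon,\lambda,\mu)$ be the set of controls $u\in K(\lambda)$ such that
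$$\max_{i=1,2}\langle\nabla_uJ_i(u,\mu),v-u\rangle\ge-\varepsilon\quad\text{for all }v\in K(\lambda).$$
These are the controls at which no admissible direction improves both criteria by more than $\varepsilon$ to first order.

**Corollary 4.1.** *For every $\varepsilon_0>0$, the map $\mathrm{Crit}$ has nonempty values and is globally Lipschitz continuous on $[\varepsilon_0,+\infty[\,\times\Lambda\times\Theta$.*

*Proof.* Take $\mathbb Y=\mathbb R^2$ with the maximum norm, $C=\mathbb R^2_+$, $D=D_w$, $\Omega=K(b,b)$, and
$$F(u,v,\mu):=\big\{\big(\langle\nabla_uJ_i(u,\mu),v-u\rangle\big)_{i=1,2}\big\}.$$
Then $\mathrm{Crit}=S$, and we verify the assumptions of Theorem 3.3(a).

◇ *The constraint map.* Each $K(\lambda)$ is convex and weakly compact, with diameter at most $2b\sqrt\tau$. Pointwise truncation gives (i) with $\hbar=\sqrt\tau$.

◇ *Lipschitz continuity of $F$.* Put $R_i(t,s):=\exp\int_s^tr_i$. Then
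$$\zeta(t)=R_1(t,0)\zeta(0)+\int_0^tR_1(t,s)(u-r_3)(s)\,ds,\qquad\xi(t)=R_2(t,0)\xi(0)-\int_0^tR_2(t,s)u(s)\,ds,$$
and
$$\nabla_uJ_1(s)=\int_s^\tau R_1(t,s)c_1'(\zeta(t))\,dt,\qquad\nabla_uJ_2(s)=c_2'(\zeta(\tau)+\xi(\tau))\big(R_1(\tau,s)-R_2(\tau,s)\big).$$
In the supremum norm, the kernels $R_i$ are bounded and Lipschitz in $\mu\in\Theta$. By the Cauchy–Schwarz inequality, $\zeta$ and $\xi$ are then bounded and Lipschitz in $(u,\mu)\in\Omega\times\Theta$. The same is therefore true of both gradients. Since $\Omega$ is bounded, (ii) follows.

◇ *Radial concavity.* The states are affine in $u$, so $J_1$ and $J_2$ are convex in $u$. Hence $u\mapsto(\nabla_uJ_1,\nabla_uJ_2)$ is $C$-monotone, and Lemma 2.4(b) with $G_0=\{0\}$ gives (iii) with $p=1$. □

## 5. Conclusion.

For set-valued equilibrium problems with Lipschitz data, we have shown that the concavity assumption in [1, Theorem 3.11] can be weakened to radial concavity of any positive order. The resulting estimates are attained, and one of them allows unbounded constraint sets when approximate solutions stay at bounded distance from the pivots. For bounded monotone $\alpha$-Hölder operators on uniformly bounded weakly compact convex sets, we have also found the optimal exponent $1/(2-\alpha)$ with respect to the constraint set.

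One limitation should be noted. Lemma 2.4 verifies (R2) for nonconstant pivots only for weak solutions, which includes the scalar case. For efficient solutions with respect to a general cone, our sufficient conditions use a constant pivot. Finding natural classes with nonconstant pivots in that setting remains open.

## REFERENCES

[1] L. Q. Anh, N. H. Danh, P. T. Duoc and T. Grace, Sensitivity analysis for equilibrium problems and applications to optimal control problems, *Evol. Equ. Control Theory*, **14** (2025), 1167-1189.

[2] L. Q. Anh, P. T. Duoc and N. M. Tung, On Lipschitz continuity of solutions to equilibrium problems via the Hiriart-Urruty oriented distance function, *Comput. Appl. Math.*, **41** (2022), 57.

[3] L. Q. Anh, P. Q. Khanh and T. N. Tam, On Hölder continuity of approximate solutions to parametric equilibrium problems, *Nonlinear Anal.*, **75** (2012), 2293-2303.

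[4] L. Q. Anh, T. N. Tam and N. H. Danh, On Lipschitz continuity of approximate solutions to set-valued equilibrium problems via nonlinear scalarization, *Optimization*, **72** (2023), 439-461.

[5] D. Azé and J.-N. Corvellec, Characterizations of error bounds for lower semicontinuous functions on metric spaces, *ESAIM Control Optim. Calc. Var.*, **10** (2004), 409-425.

[6] G. Bigi, M. Castellani and M. Pappalardo, A new solution method for equilibrium problems, *Optim. Methods Softw.*, **24** (2009), 895-911.

[7] G. Bigi and M. Passacantando, Twelve monotonicity conditions arising from algorithms for equilibrium problems, *Optim. Methods Softw.*, **30** (2015), 323-337.

[8] G. Bigi and R. Tomassini, Approximation and exact penalization in simple bilevel variational problems, preprint, 2025, arXiv:2510.18682.

[9] E. Blum and W. Oettli, From optimization and variational inequalities to equilibrium problems, *Math. Stud.*, **63** (1994), 123-145.

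[10] H. Debrunner and P. Flor, Ein Erweiterungssatz für monotone Mengen, *Arch. Math.*, **15** (1964), 445-447.

[11] N. Doikov and Y. Nesterov, Affine-invariant contracting-point methods for convex optimization, *Math. Program.*, **198** (2023), 115-137.

[12] I. Ekeland, On the variational principle, *J. Math. Anal. Appl.*, **47** (1974), 324-353.

[13] A. Ghosh, Continuous best-response dynamics in concave games, preprint, 2026, arXiv:2612.39751.

[14] Y. Han, Lipschitz continuity of approximate solution mappings to parametric generalized vector equilibrium problems, *J. Optim. Theory Appl.*, **178** (2018), 763-793.

[15] O. Hinder, A. Sidford and N. Sohoni, Near-optimal methods for minimizing star-convex functions and beyond, *Proc. Mach. Learn. Res.*, **125** (2020), 1894-1938.

[16] J. Hofbauer and W. H. Sandholm, Stable games and their dynamics, *J. Econom. Theory*, **144** (2009), 1665-1693.

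[17] J. Hofbauer and S. Sorin, Best response dynamics for continuous zero-sum games, *Discrete Contin. Dyn. Syst. Ser. B*, **6** (2006), 215-224.

[18] M. Hough, Convergence of the Frank-Wolfe algorithm for monotone variational inequalities, preprint, 2026, arXiv:2603.12104.

[19] L. D. Muu and W. Oettli, Convergence of an adaptive penalty scheme for finding constrained equilibria, *Nonlinear Anal.*, **18** (1992), 1159-1166.

[20] S. M. Robinson, An application of error bounds for convex programming in a linear space, *SIAM J. Control*, **13** (1975), 271-273.

[21] I. Sadeqi and M. Salehi Paydar, Lipschitz continuity of an approximate solution mapping for parametric set-valued vector equilibrium problems, *Optimization*, **65** (2016), 1003-1021.

[22] K. Seto, D. Kuroiwa and N. Popovici, A systematization of convexity and quasiconvexity concepts for set-valued maps, defined by l-type and u-type preorder relations, *Optimization*, **67** (2018), 1077-1094.

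[23] S. L. Troyanski, On locally uniformly convex and differentiable norms in certain non-separable Banach spaces, *Studia Math.*, **37** (1971), 173-180.
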